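# A Short Proof of Equilibrium Existence and Uniqueness in a Ride-hailing Blotto Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two ride-hailing companies that divide fixed electric fleets among the regions of a city compete for demand while paying for charging. Maljkovic, Nilsson, and Geroliminis modeled this as a Blotto-like game with proportional market shares, linear charging costs, and a positive abandonment parameter in every region. They proved that it has exactly one pure Nash equilibrium. We give a short, self-contained proof of their theorem for the full range of parameters. Existence and uniqueness both follow from one inequality, which needs only compactness and the strict convexity of $t\mapsto 1/t$. The proof uses no fixed-point or minimax theorem, no derivatives, and no matrices. As a separate complement, for positive fleet sizes, we locate the equilibrium through two scalar equations.

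## I. Introduction

An operator of electric ride-hailing vehicles has to decide where its fleet should work. Busy regions offer more revenue, but they also attract the competitor and may have higher charging prices. The game introduced in [1] captures this trade-off by treating each region as a battlefield whose revenue is partly shared by two companies and partly lost to customer abandonments. The main result, [1, Th. 1], states that the game has exactly one Nash equilibrium, so the model gives an unambiguous prediction.

Existing proofs for this model rely on Rosen's theory of concave games [2]. In [1], existence comes from Rosen's existence theorem, and hence from Kakutani's fixed-point theorem. Uniqueness comes from Rosen's criterion on the Jacobian of the pseudo-gradient, verified through a Schur complement. The receding-horizon variant [3] takes the same route. The multi-player extension [4] splits the matrix test into separate curvature conditions, in the spirit of Goodman [5], but still invokes both of Rosen's theorems. Such conditions also define socially concave games [6]. For these, Ghosh [7], extending Hofbauer and Sorin [8], shows that the total gain from unilateral deviations decays along continuous-time best-response dynamics, and that unique best responses imply a unique equilibrium.

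We minimize this total gain directly and compare a minimizer with the points of a line segment. The tools are classical. The gain function is due to Nikaidô and Isoda [9], and its convex-concave structure is exploited in [10], [11]. The segment comparison comes from Shiffman's proof of the minimax theorem [12], [13], which was recently adapted to antisymmetric bifunctions in [14].

Our contribution is to combine these ideas into a complete proof of [1, Th. 1] that needs no general equilibrium theorem and no dynamics. Once the abandoned demand is counted as a third market share, the required curvature can be read off from one formula. Two substitutions into a single inequality then give existence and uniqueness.

Section II recalls the game. Section III proves the theorem and then characterizes the equilibrium. Section IV gives a small example, and Section V concludes.

*Notation:* We write $\mathbb R_{\ge0}$ for the non-negative reals and $[r]_+=\max\{r,0\}$. The opponent of company $i\in\{a,b\}$ is denoted by $-i$.

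## II. Problem statement

Companies $a$ and $b$ own fleets of sizes $\mathbf X_a,\mathbf X_b\ge0$ and operate in the regions $\mathcal J=\{1,\dots,m\}$. Company $i$ chooses an allocation from

$$\Omega_i=\Big\{x^i\in\mathbb R^m_{\ge0}\;\Big|\;\sum_{j\in\mathcal J}x^i_j=\mathbf X_i\Big\}.$$

The set $\Omega=\Omega_a\times\Omega_b$ of joint strategies is nonempty, compact, and convex.

**Market share model:** Region $j$ has a potential revenue $\beta^m_j>0$ and an abandonment parameter $\varepsilon_j>0$. The revenue is divided in the proportions $x^a_j:x^b_j:\varepsilon_j$, and the third part is lost.

**Charging cost:** Each vehicle placed in region $j$ costs its owner $\beta^c_j\in\mathbb R$.

The resulting game $\mathcal G$ has the profits

$$\mathbf u_i(x^i,x^{-i})=\sum_{j\in\mathcal J}\Big(\frac{\beta^m_jx^i_j}{x^i_j+x^{-i}_j+\varepsilon_j}-\beta^c_jx^i_j\Big).\tag{1}$$

**Definition 1 (Nash equilibrium).** A point $x\in\Omega$ is a Nash equilibrium (NE) of $\mathcal G$ if $\mathbf u_i(y^i,x^{-i})\le\mathbf u_i(x^i,x^{-i})$ for both companies $i$ and all $y^i\in\Omega_i$.

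## III. Characterizing the Nash equilibrium

We begin with the main theorem of [1], under its original assumptions.

**Theorem 1.** *For any number of regions and all $\mathbf X_a,\mathbf X_b\ge0$, $\beta^m_j>0$, $\varepsilon_j>0$, and $\beta^c_j\in\mathbb R$, the game $\mathcal G$ has exactly one Nash equilibrium.*

**Proof.** For $x,y\in\Omega$, add up what the companies gain by switching unilaterally from $x$ to $y$:

$$\Psi(x,y)=\sum_{i\in\{a,b\}}\big(\mathbf u_i(y^i,x^{-i})-\mathbf u_i(x^i,x^{-i})\big).$$

The three shares in each region sum to one, so

$$\Psi(x,y)=\sum_{j\in\mathcal J}\beta^m_j\Big(\frac{y^a_j}{y^a_j+x^b_j+\varepsilon_j}+\frac{y^b_j}{x^a_j+y^b_j+\varepsilon_j}+\frac{\varepsilon_j}{x^a_j+x^b_j+\varepsilon_j}-1\Big)+C(x)-C(y),\tag{2}$$

where $C(x)=\sum_j\beta^c_j(x^a_j+x^b_j)$ is linear. The vector $x$ enters the fractions only through their denominators, so $\Psi$ is convex in $x$. Since $r/(r+k)=1-k/(r+k)$ is strictly concave in $r\ge0$ when $k>0$, the function $\Psi$ is strictly concave in $y$.

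Hence $V(x)=\max_{y\in\Omega}\Psi(x,y)$ is attained at exactly one point $B(x)$. As $\Psi(x,x)=0$, we have $V\ge0$ and

$$x\text{ is a NE}\iff V(x)=0\iff B(x)=x.$$

The function $V$ is continuous because $\Psi$ is uniformly continuous. Let $z$ minimize $V$ on $\Omega$, and put $v=V(z)$. We claim that

$$\Psi(x,B(z))\ge v\qquad\text{for all }x\in\Omega.\tag{3}$$

Fix $x$. For $s\in(0,1)$, let $z_s=(1-s)z+sx$ and $y_s=B(z_s)$. Minimality of $v$ and convexity give

$$v\le\Psi(z_s,y_s)\le(1-s)\Psi(z,y_s)+s\Psi(x,y_s).\tag{4}$$

Since $\Psi(z,y_s)\le v$, this forces $\Psi(x,y_s)\ge v$. By compactness, $y_s$ converges to some $y\in\Omega$ along a sequence $s\to0$, and then $\Psi(x,y)\ge v$. The same limit in (4) gives $\Psi(z,y)\ge v$, so $y=B(z)$. This proves (3).

*Existence.* Taking $x=B(z)$ in (3) gives $0\ge v$. Thus $V(z)=0$, so $z$ is a NE and $B(z)=z$.

*Uniqueness.* If $x$ is any NE, then (3) gives $\Psi(x,z)\ge0=V(x)$. Thus $z=B(x)=x$. ∎

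**Remark 1.** The same proof covers any finite number of companies, arbitrary nonempty compact convex sets $\Omega_i\subset\mathbb R^m_{\ge0}$, and continuous convex costs $C_i(x^i)$. The parameters $\beta^m_j,\varepsilon_j>0$ remain common to all companies, and $x^{-i}_j$ now denotes the opponents' total in region $j$. Formula (2) then has one fraction per company, the abandonment fraction, and $C(x)=\sum_iC_i(x^i)$. It is still convex in $x$ and strictly concave in $y$.

### A. General characterization

The proof of Theorem 1 is complete, and we now turn to locating the equilibrium. In [1], this is done for interior equilibria and for two regions, while [4] develops a four-step semi-analytical method. The following statement treats interior and boundary equilibria together.

Let $\mathcal D$ be the set of pairs $(\theta,\mu)$ with $2\beta^c_j+\theta>0$ and $\beta^c_j+\mu>0$ for all $j$. On $\mathcal D$, define $\kappa_j(\theta)>0$ and $\rho_j(\mu)>0$ by

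$$\frac{\beta^m_j(\kappa_j+\varepsilon_j)}{\kappa_j^2}=2\beta^c_j+\theta,\qquad\frac{\beta^m_j\varepsilon_j}{\rho_j^2}=\beta^c_j+\mu.\tag{5}$$

Both left-hand sides decrease strictly from $\infty$ to $0$, so $\kappa_j$ and $\rho_j$ are well defined and strictly decreasing. Set

$$A_j=\varepsilon_j\big[\kappa_j^2/\rho_j^2-1\big]_+,\qquad S_j=\big[\max\{\kappa_j,\rho_j\}-\varepsilon_j\big]_+.$$

**Theorem 2.** *In the setting of Theorem 1, let both fleets be positive and label the companies so that $\mathbf X_a\le\mathbf X_b$. Then the system*

$$\sum_{j\in\mathcal J}A_j=\mathbf X_a,\qquad\sum_{j\in\mathcal J}S_j=\mathbf X_a+\mathbf X_b\tag{6}$$

*has exactly one solution in $\mathcal D$. At this solution, the NE is given by $x^a_j=A_j$ and $x^b_j=S_j-A_j$.*

**Proof.** Let $x$ be the NE and $t_j=x^a_j+x^b_j+\varepsilon_j$. The marginal profits are

$$g^i_j=\frac{\beta^m_j(x^{-i}_j+\varepsilon_j)}{t_j^2}-\beta^c_j.$$

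Put $\lambda=\max_jg^a_j$, $\mu=\max_jg^b_j$, and $\theta=\lambda+\mu$, so that $(\theta,\mu)\in\mathcal D$. A company attains its maximal marginal profit wherever it has vehicles, since otherwise it would gain by moving some of them.

The difference $g^a_j-g^b_j$ has the sign of $x^b_j-x^a_j$. Since $0<\mathbf X_a\le\mathbf X_b$, some region has $x^b_j>0$ and $x^b_j\ge x^a_j$, and there $\lambda\ge g^a_j\ge g^b_j=\mu$. Consequently, in any region with $x^a_j>0$ we have $g^a_j=\lambda\ge\mu\ge g^b_j$, and hence $x^b_j\ge x^a_j>0$.

By (5), the inequalities $g^a_j+g^b_j\le\theta$ and $g^b_j\le\mu$ give $t_j\ge\kappa_j$ and $t_j\ge\rho_j$. Also $t_j\ge\varepsilon_j$. There are three kinds of region.

- If $x^a_j,x^b_j>0$, then $t_j=\kappa_j$, and $g^b_j=\mu$ reads $x^a_j+\varepsilon_j=\varepsilon_j\kappa_j^2/\rho_j^2$.
- If $x^a_j=0<x^b_j$, then $g^b_j=\mu$ gives $\rho_j=t_j\ge\kappa_j$.
- If $x^a_j=x^b_j=0$, then $\kappa_j\le t_j=\varepsilon_j$. Together with $2\mu\le\theta$ and (5), this gives $\varepsilon_j\kappa_j^2/\rho_j^2\le(\kappa_j+\varepsilon_j)/2\le\varepsilon_j$.

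In each case, $x^a_j=A_j$ and $t_j=\max\{\kappa_j,\rho_j,\varepsilon_j\}=S_j+\varepsilon_j$. Summing over $j$ yields (6).

Wherever $\sum_jA_j$ is positive, it is strictly decreasing in $\theta$ and strictly increasing in $\mu$. Two distinct solutions of (6) could therefore be ordered so that $\theta<\theta'$ and $\mu<\mu'$. The positive sum $\sum_jS_j$ would then be strictly smaller at $(\theta',\mu')$, contradicting (6). ∎

For an interior NE we have $S_j=\kappa_j-\varepsilon_j$. The second equation in (6) then involves only $\theta$, and it is the scalar equation used in [1, Th. 2], with $\theta=-\mathbf t_\lambda$.

## IV. Numerical example

Consider three regions with $\beta^m=(32,4,2)$, $\beta^c=(4,1,5)$, and $\varepsilon=(1,1,1)$, and let $\mathbf X_a=1$ and $\mathbf X_b=3$. At $(\theta,\mu)=(2,0)$, equation (5) gives

$$\kappa=\Big(4,\ \tfrac{1+\sqrt5}{2},\ \tfrac12\Big),\qquad\rho=\Big(\sqrt8,\ 2,\ \sqrt{2/5}\Big).$$

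Hence $A=(1,0,0)$ and $S=(3,1,0)$, which satisfy (6). The NE is $x^a=(1,0,0)$ and $x^b=(2,1,0)$. The first region is shared, the second is served only by the larger company, and the third is unserved. As a check, the marginal profits are $g^a=(2,1,-3)$ and $g^b=(0,0,-3)$, so each company operates only where its marginal profit is largest.

## V. Conclusions

We have reproved the existence and uniqueness theorem of [1] using only convexity and compactness. The one model-specific step is identity (2), and both conclusions follow from inequality (3). The identity uses the fact that the companies assign the same value to each region. A natural next question is which company-dependent valuations allow an equally direct argument.
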